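# RANDOM ONE-WAY MOVES DESTROY THE CONVERGENCE OF SIMULATED ANNEALING ON LOW-DEGREE GRAPHS WITH UNIFORM RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connors and Kumar deduced from their order balance equations that slowly cooled simulated annealing concentrates on the global minimum when the moves are weakly reversible. We show that this conclusion is unstable, even on average. Take any connected symmetric neighborhood graph with $n$ states and maximum degree $\Delta$, and give the states independent costs, uniform on $[0,1]$. Add each possible one-way move independently with probability $k/n^2$, where $1\le k\le n$.

The probability that some cooling schedule makes the resulting chain converge to the global minimum, even in the Cesaro sense, is $O((\Delta+\log n)^{20}/\sqrt k)$. The schedule may depend on the instance; it need only decrease up to a bounded factor and have a summable power. For a graph of maximum degree three and $k=n$, we show that the probability is $n^{-1/2}$ up to logarithmic factors. Hence the exponent $1/2$ cannot be improved.

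**Keywords:** Simulated Annealing, Weak Reversibility, Order Balance, Random Graphs.

## 1 INTRODUCTION

Simulated annealing seeks the minimum of a cost $\{W_i\}$ on a finite set by running a Markov chain $\{x(t)\}$ with transition probabilities

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{V_{ij}},\qquad V_{ij}:=\max(0,W_j-W_i),\qquad i\ne j, \tag{1}$$

where $\epsilon(t)\to0$. Connors and Kumar [1] analyze such chains through their orders of recurrence $\beta_i$. Under weak reversibility, their Potential Theorem makes $\beta_i+W_i$ constant on recurrently connected sets. Slow cooling therefore favors the global minimum.

Weak reversibility is automatic when every move can be undone. One might hope that a small proportion of irreversible moves would be harmless for most costs. To test this, we take an arbitrary connected symmetric graph with $n$ states and maximum degree $\Delta$. We choose independent uniform costs and add about $k\le n$ random one-way moves. We prove the following.

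(i) Except with probability $O((\Delta+\log n)^{20}/\sqrt k)$, no cooling schedule of the class considered in [1] gives Cesaro convergence to the global minimum, from any initial distribution. Except with $r$ times this probability, slow cooling selects none of the $r$ cheapest states (Theorem 2).

(ii) For a cycle with pendant leaves and $k=n$, slow cooling gives Cesaro convergence to the global minimum with probability $\Omega((\log n)^{-20}/\sqrt n)$ (Theorem 3).

On the cube $\{0,1\}^N$, for example, polynomially many random one-way moves among the $N2^N$ ordinary ones destroy convergence with probability tending to one. If the same moves are added in both directions, convergence under slow cooling always survives [2]. These results concern where the chain settles. A sufficiently slowly cooled chain still visits every state.

The mechanism is that a one-way move can enter a valley without crossing its rim. The valley then competes through its depth, and no longer through its cost. The difficulty is that one such move can change the recurrence orders far away, and we assume nothing about the graph beyond connectedness and the degree bound. We handle this with a local version of the algorithm in [1] for solving the balance equations.

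**Background**

Hajek [2] introduced weak reversibility and found the exact cooling condition under it. Without it, the limiting states of a given chain are described by the cycles of Freidlin and Wentzell [3]; see Tsitsiklis [4], Desai, Kumar and Kumar [5], Niemiro and Pokarowski [6], and Trouvé [7]. The closest earlier converse is Trouvé's result, presented in [8], that the virtual energy equals the cost up to a constant exactly when weak reversibility holds. This leaves open how often the two have the same minimizer. We know of no earlier estimate of that probability.

Lower bounds such as [9] and [10] concern the running time of annealing with symmetric moves. Adding random edges to an arbitrary connected graph was studied by Krivelevich, Reichman and Samotij [11], where it improves expansion and mixing. The search in Lemma 2 is adapted from [1]. It is related to Edmonds' contraction algorithm [12] and to the local form of that algorithm used by Ray and Sen [13] for independent arc weights.

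## 2 THE MODEL AND ITS BALANCE EQUATIONS

Let $G$ be a connected undirected graph on a set $X$ of $n\ge2$ states, with maximum degree $\Delta$. Each edge gives two *base arcs*. Fix $1\le k\le n$. Each ordered pair $(u,v)$ of distinct states is a *jump*, with tail $u$ and head $v$, with probability $k/n^2$. The costs $W_i$ are uniform on $[0,1]$. All these choices are independent, and their outcome is an *instance*. We may assume that the costs are distinct, and we write $o$ for the global minimum.

An *arc* is a base arc or a jump; parallel arcs are allowed. Two states are *neighbors* if an arc joins them in either direction. We write $\bar S$ for a set $S$ together with its out-neighbors. A set *contains* a jump if it contains both ends.

In (1) we require that $\sum_{j\ne i}c_{ij}\le1$, and that $c_{ij}>0$ exactly when there is an arc from $i$ to $j$. A schedule is *admissible* if it satisfies the conditions of [1]: for some finite $M$ and $p$,

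$$0<\epsilon(t)<1,\qquad \epsilon(t')\le M\epsilon(t)\ \text{ for } t'\ge t,\qquad \sum_t\epsilon(t)^p<\infty .$$

**Definition 1** *An instance is* solvable *if, for some admissible schedule, some constants $c_{ij}$ and some initial distribution,*

$$\lim_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(x(t)=o)=1. \tag{2}$$

With $\sup\emptyset=-\infty$, put

$$\beta_i:=\sup\Big\{c\ge0:\sum_t\epsilon(t)^c\Pr(x(t)=i)=\infty\Big\},\qquad \rho:=\sup\Big\{c\ge0:\sum_t\epsilon(t)^c=\infty\Big\}.$$

Then $\max_i\beta_i=\rho$. We use three results of [1], namely its Theorems 2, 3 and 6(2). Here $A$ ranges over nonempty proper subsets of $X$, and schedules are admissible.

(A) The maximum of $\beta_i-V_{ij}$ over arcs $(i,j)$ leaving $A$ equals the maximum over arcs entering $A$, whenever either is positive.

(B) The *modified balance equations*

$$\max_{(i,j)\text{ leaving }A}(\lambda_i-V_{ij})=\max_{(i,j)\text{ entering }A}(\lambda_i-V_{ij})\qquad\text{for all }A \tag{3}$$

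have a real solution $\lambda$, unique up to an additive constant. If $\rho$ is large enough, then $\beta$ is such a solution.

(C) Suppose that a connected annealing chain has symmetric moves. Suppose also that some state cannot reach a global minimum without climbing at least $d$ above its own cost, and that $\sum_t\epsilon(t)^d<\infty$. Then, from some initial state, the global minima are avoided forever with positive probability.

Let $\mathcal M$ be the set of maximizers of $\lambda$. Take $\epsilon(t)=(t+2)^{-1/\rho}$ with $\rho$ large. By (B), $\sum_{t\ge1}\Pr(x(t)\notin\mathcal M)/t<\infty$, so Kronecker's Lemma gives Cesaro convergence to $\mathcal M$. In particular,

$$\mathcal M=\{o\}\quad\text{implies that the instance is solvable.} \tag{4}$$

Call $\lambda_i-V_{ij}$ the *flow* on the arc $(i,j)$, and let $F(A)$ be the common value in (3). Define the *potential* $\phi_i:=\lambda_i+W_i$, and call $\max(W_i,W_j)$ the *height* of $(i,j)$. The flow on an arc is the potential of its tail minus its height. By (B), the heights therefore determine $\phi$ up to a constant.

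**Definition 2** *A* class at level $f$ *is a strongly connected component of the graph of arcs with flow at least $f$. A* class *is a class at some level.*

The classes are the cycles of [3]. They play the role of the coalitions in [1].

**Lemma 1**

1. *No arc of flow at least $f$ joins two different classes at level $f$. Any two classes are nested or disjoint.*
2. *If a class has at least two states and contains $i$, it contains every out-neighbor $j$ of $i$ with $W_j\le W_i$.*
3. *If a base arc $(i,j)$ attains either maximum in (3), then $\phi_i\ge\phi_j$.*

**Proof:** Let $(i,j)$ have flow at least $f$. No such arc leaves the set of states reachable from $j$ by such arcs. By (3) none enters it, so it contains $i$. Lowering $f$ can only merge classes. This proves 1).

An arc as in 2) has flow $\lambda_i$, which is at least the flow of any arc leaving $i$. So 2) follows from 1).

In 3), the reverse arc has the same height, and by (3) it has no greater flow. ■

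**Lemma 2 (Local Search)** *For each $z\in X$ there is an ordering $z=z_1,\dots,z_n$ of $X$ with the following properties, where $S_q=S_q(z):=\{z_1,\dots,z_q\}$.*

1. *The state $z_{q+1}$ is determined by the arcs starting in $S_q$ and their exponents $V_{ij}$.*
2. *Every class $K$ containing $z$ equals $S_{|K|}$.*

**Proof:** Given $S=S_q\ne X$, partition it into singleton blocks. We maintain two properties of each block $A$. The differences of $\lambda$ within $A$ are known, and $A$ is strongly connected by arcs of flow at least $F(A)$.

The known differences identify an arc of largest flow leaving each block; ties are broken by a fixed order. Suppose the chosen arcs form a cycle of blocks. By (3) their flows are nondecreasing around it, and hence equal. Merging these blocks therefore preserves both properties. Repeat until no cycle remains. Then follow the chosen arcs from the block of $z$ until they leave $S$, and let $z_{q+1}$ be the state reached.

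Let $K\ni z$ be a class at level $f$ that is not contained in $S$. Any block $A$ meeting $K$ has $F(A)\ge f$. Hence $A$ and the head of its chosen arc lie in $K$. It follows that $z_{q+1}\in K$, and induction gives 2). ■

We put $S_q=X$ for $q>n$. The lemma will be used in two ways. Given all the arcs, we can find $S_q$ by revealing costs in $\bar S_q$ one at a time. Given all the costs, we can find it by revealing the jumps from each state only when that state is reached.

## 3 TRAPS AND THE FAILURE OF EVERY ADMISSIBLE SCHEDULE

In this section the instance is fixed and has at least one jump.

**Definition 3** *A* $\tau$-trap *is a connected component $C$ of the subgraph of $G$ induced by $\{W\le\tau\}$, such that no jump leads from $C$ into $\{W\le\tau\}$. Its* depth *is $\tau-\min_CW$.*

Consider the paths from a state $y$ that consist of base arcs followed by one jump. Let $h_y$ be the minimum, over these paths, of the largest height on the path. Thus $y$ lies in a $\tau$-trap exactly when $W_y\le\tau<h_y$. Let $K_y$ be the class of $y$ at level $\phi_y-h_y$.

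**Lemma 3**

1. *A $\tau$-trap $C$ is a class. The potential is constant on $C$ and exceeds $F(C)+\tau$.*
2. *If a class $K$ at level $f$ contains no jump of flow at least $f$, the potential is constant on $K$.*
3. *The class $K_y$ contains a jump of flow at least $\phi_y-h_y$.*

**Proof:** Arcs leaving $C$ have height above $\tau$, so $\max_C\phi>F(C)+\tau$. Let $A\subseteq C$ be the set where this maximum is attained. If $A\ne C$, a base arc from $A$ to $C\setminus A$ shows that $F(A)>F(C)$. The largest flow into $A$ then comes from $C\setminus A$, along a base arc. This contradicts Lemma 1(3). Hence $A=C$, and all arcs within $C$ have flow above $F(C)$. This proves 1).

For 2), let $A$ be the set where $\phi$ is largest in $K$. If $A\ne K$, then $F(A)\ge f$. The largest flow into $A$ is then on a base arc from $K\setminus A$, which gives the same contradiction.

If 3) failed, $\phi$ would be constant on $K_y$ by 2). Every arc of height at most $h_y$ starting in $K_y$ would then have flow at least $\phi_y-h_y$, and would end in $K_y$. Following the path that defines $h_y$ gives a contradiction. ■

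Traps contain no jumps. Since classes are nested or disjoint, *a class that contains a jump properly contains every trap that it meets.*

**Definition 4** *A state $y$ is* beaten *if $K_y$ contains a trap of depth at least $h_y$.*

**Theorem 1** *A beaten state is not in $\mathcal M$. If $o$ is beaten, the instance is not solvable.*

**Proof:** Let $C\subset K_y$ be a $\tau$-trap of depth at least $h_y$, and let $z$ be its cheapest state. The inclusion is proper, so $F(C)\ge\phi_y-h_y$. By Lemma 3(1),

$$\lambda_z>F(C)+\tau-W_z\ge\phi_y\ge\lambda_y. \tag{5}$$

This proves the first assertion.

Now let $y=o$ and $d:=h_o-W_o$, so that $K_o$ has level $\lambda_o-d$. Suppose that (2) holds.

*Case 1: $\rho>d$.* The schedule is within a factor $M$ of a nonincreasing one. Summation by parts and (2) therefore give $\beta_o=\rho$. Let

$$A:=\{i:\beta_i-\lambda_i\ge\rho-\lambda_o\}.$$

Suppose that $K_o\not\subseteq A$. Then $F(A)\ge\lambda_o-d$, and some arc leaving $A$ has

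$$\beta_i-V_{ij}\ge F(A)+\rho-\lambda_o>0.$$

Every arc entering $A$ has $\beta_i-V_{ij}<F(A)+\rho-\lambda_o$, contrary to (A). Hence $z\in A$. But then (5) gives $\beta_z>\rho$, which is impossible.

*Case 2: $\rho\le d$.* The potential is constant on $C$, so (5) shows that $o\notin C$. Form an auxiliary chain on $\bar C\cup\{*\}$, where the new state $*$ has cost $-1$. Keep the transition probabilities from $C$, add the reverse of each arc leaving $C$, and join $*$ to each state of $\bar C\setminus C$ in both directions. These moves are symmetric.

Reaching $*$ from $z$ requires a climb greater than $\tau-W_z\ge h_o\ge\rho$. By (C), the auxiliary chain avoids $*$ with positive probability from some initial state. Each visit to $\bar C\setminus C$ has a fixed positive chance of leading to $*$. So with positive probability this chain eventually stays in $C$.

Consequently, for every large $t$, there is a state from which the original chain, started at time $t$, stays in $C$ forever with positive probability. The original chain is connected and has $p_{oo}(t)>0$, so it gives positive probability to every state at all large times. This contradicts (2). ■

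**Example 1** A single jump can cause a large error. Let $G$ be a large two-dimensional square torus. Suppose there is exactly one jump $(u,v)$, with $u$ outside the $5\times5$ box centered at $v$. Suppose that $W_v\in[0.01,0.02]$ and that the four lattice neighbors of $v$ cost more than $0.99$. Suppose finally that the other twenty states of the box lie in one component of $\{W\le0.9\}$ together with $u$. For $k=1$, this has probability bounded away from zero, by supercritical site percolation [15] and a change of the $25$ costs in the box.

Let $f$ be the flow on the jump. Balance at $\{v\}$ gives $\lambda_v\ge f+0.97$. Lemma 3(3) gives $\lambda\le f+0.01$ at the four neighbors, and $\phi\le f+0.9$ at $u$ and on the rest of the box. The last bound also holds outside the box: otherwise Lemma 1(3) would fail for the set where $\phi$ is largest outside it. Hence $\mathcal M=\{v\}$. Slow cooling selects a state of cost at least $0.01$, although the minimum is typically of order $1/n$. ■

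## 4 THE PROBABILITY THAT AN INSTANCE IS SOLVABLE

Put $L:=\lceil1000(\Delta+\ln n)\rceil$. We make no attempt to optimize powers of $L$.

**Theorem 2 (Instability)** *Let $G$ be connected, let $1\le k\le n$, and choose the jumps and the uniform costs as in Section 2.*

1. *The instance is solvable with probability at most $L^{20}/\sqrt k$.*
2. *The set $\mathcal M$ contains one of the $r$ cheapest states with probability at most $rL^{20}/\sqrt k$.*

The proof has three steps. Every large class contains a trap whose depth reaches a certain threshold. Few cheap states $y$ of such a class have $h_y$ above the threshold. Finally, only a few classes need to be considered.

We may assume that $k\ge L^{40}$. Set

$$a:=L^{-2},\qquad b:=k^{-1/2},\qquad m:=L^4n/k,\qquad R:=L^{10}n/\sqrt k,\qquad B:=\{W\le a\}.$$

A *source* is a state outside $B$ with a jump into $B$. Let $Z(\gamma)$ be the set of states of cost at most $\gamma$ whose neighbors all cost more than $\gamma$.

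We use a standard inequality. Let $\xi_1,\xi_2,\ldots\in[0,1]$ be adapted, with conditional means $\mu_i$ given the past. Except with probability $2e^{-L}$, all partial sums satisfy

$$\tfrac12\sum\mu_i-L\le\sum\xi_i\le2\sum\mu_i+L. \tag{6}$$

This is the maximal inequality for the supermartingales $\exp\sum(\xi_i-(e-1)\mu_i)$ and $\exp\sum((1-e^{-1})\mu_i-\xi_i)$.

We shall apply (6) to fewer than $n^{20}$ sequences. Call the instance *typical* if all these applications hold, every state has fewer than $L$ neighbors, and

$$|Z(\gamma)|\ge n\gamma/2\qquad\text{for }\gamma\in\{b,a,2a\}. \tag{7}$$

The number of jumps at a state is binomial with mean at most $2$, so it reaches $L/2$ with probability at most $e^{4-L/2}$. Given arcs that satisfy the degree bound, $|Z(\gamma)|$ has mean at least $3n\gamma/4$ and variance at most $n\gamma L^2$. Chebyshev's inequality and $nb\ge\sqrt k$ now give

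$$\Pr(\text{the instance is not typical})\le L^3/\sqrt k. \tag{8}$$

A *target* is a random subset of $B$ that is determined by the costs, the jumps into $X\setminus B$, and the number of jumps from each state into $B$. These data determine all $\tau$-traps with $\tau\ge a$. We shall use fewer than $n^7$ targets.

**Lemma 4** *In a typical instance the following hold for every $z$ and every $q\le n$.*

1. *For $\gamma\in\{a,b\}$, at most $2\gamma Lq+L$ states of $S_q$ have cost at most $\gamma$.*
2. *If $q\ge m$, then $S_q$ has at least $kq/(L^3n)$ sources, and at most $3kq/n$ jumps start in it.*
3. *Every $\tau$-trap with $\tau\ge a$ has fewer than $m$ states.*
4. *If $q\ge m$, and one of our targets $T$ has $|T|\ge L^5n^2/(kq)$, then every class of size $q$ meets $T$.*

**Proof:** Given the arcs, reveal the costs in $\bar S_q$ as the search proceeds. There are at most $Lq$ of them, and each is uniform given the past. So (6) gives 1).

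For $q\ge m$, it follows that at least $q/2$ states of $S_q$ lie outside $B$. Now condition on the costs and reveal the jumps. By (7), each such state is a source with conditional probability at least $k|B|/(2n^2)\ge ak/(4n)$. By (6) there are at least $akq/(16n)-L\ge kq/(L^3n)$ sources. Likewise, at most $2kq/n+L\le3kq/n$ jumps start in $S_q$. This proves 2).

A trap as in 3) is a class without sources. So 3) follows from 2) and Lemma 2.

For 4), condition on the data defining a target. When the search reaches a source, the heads of its jumps into $B$ form a uniformly random subset of $B$ of a given positive size. This subset meets $T$ with probability at least $|T|/n$. By 2), these probabilities sum to at least $L^2$ over $S_q$. Hence some source in $S_q$ has a jump into $T$. If $S_q$ is a class, it contains the head of that jump by Lemma 1(2). ■

Let $Q\le n$ be a power of two, and put $s=s_Q:=n/(Q\sqrt k)$. Call $Q$ *large* if $s<a$. A large $Q$ exceeds $m$, so in a typical instance every class with at least $Q$ states contains a jump.

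Let $\Gamma$ be the set of multiples of $\eta:=a/n^2$ in $(0,1]$. For large $Q$, and for $\tau,w\in\Gamma$ with $\tau\ge a$, define two sets.

* $D_Q(\tau,w)$ is the union of the $\tau$-traps with more than $s/w$ states.
* $Y_Q(\tau,w)$ is the union of the $\tau$-traps that have at most $s/w$ states and have an out-neighbor with cost in $(\tau,\tau+2w]$.

Our threshold is

$$\theta_Q:=\max\{\tau-w:\ |D_Q(\tau,w)|\ge R\},$$

with $\theta_Q=0$ if there is no such pair. Each state of $Z(2a)$ is by itself a $2a$-trap, so $Z(2a)\subseteq D_Q(2a,a)$. By (7), $\theta_Q\ge a$ in a typical instance.

**Lemma 5** *In a typical instance, if $Q$ is large, every class with at least $Q$ states contains a trap of depth at least $\theta_Q$.*

**Proof:** Fix $\tau$ and $w$. Let $T$ be the set of states of $B$ that lie in $\tau$-traps of depth at least $\tau-w$. This is a target. Condition on the arcs and on the set $\{W\le\tau\}$. The costs in that set are then independent and uniform on $[0,\tau]$. Suppose that $|D_Q(\tau,w)|\ge R$ and that all $\tau$-traps have fewer than $m$ states.

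Let $C$ be a trap in $D_Q(\tau,w)$. It has a state of cost at most $w$ with probability at least $1-e^{-s}\ge s/2$. The ratio $|C\cap B|/|C|$ lies in $[0,1]$ and has mean at least $a$, so it is at least $a/2$ with probability at least $a/2$. Both events are decreasing in the costs. By Harris's inequality [15], they occur together with probability at least $sa/4$.

Different traps are independent. Apply (6) with weights $|C|/m$. The traps for which both events occur have total size at least $saR/8-Lm\ge saR/16$. Therefore

$$|T|\ge sa^2R/32\ge L^5n^2/(kQ).$$

By Lemma 4(4), every class with at least $Q$ states meets $T$, and so contains one of the traps defining $T$. Now take the pair $(\tau,w)$ that attains $\theta_Q$. ■

**Lemma 6** *In a typical instance, let $Q$ be large and let $K$ be a class with $Q\le|K|<2Q$. Then at most $L^{14}n/k$ states $y\in K$ satisfy $W_y\le b$ and $h_y>\theta_Q$.*

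**Proof:** We first show that each $Y=Y_Q(\tau,w)$ satisfies

$$|Y\cap\bar K|\le R. \tag{9}$$

Fix $z$ and $q\in[Q,2Q)$ with $q\le n$, and condition on the arcs. Run the search and reveal the costs in $\bar S_q$. Next, from the head of each jump starting in $S_q$, search through $G$ within $\{W\le\tau\}$. In each such search, process at most $m$ states, and reveal the costs of all their out-neighbors. By Lemma 4(2), the total number of costs revealed is at most

$$Lq+(3kq/n)mL\le L^6Q.$$

By (6), at most $4wL^6Q+L$ of them lie in $(\tau,\tau+2w]$.

Suppose that $S_q=K$. If a $\tau$-trap $C$ is joined to a state $i\in K$ by a base arc, then $C$ meets $K$. Indeed, either $W_i\le\tau$ and $i\in C$, or Lemma 1(2) applies. Thus every $\tau$-trap meeting $\bar K$ either lies in $K$ or contains the head of a jump from $K$. By Lemma 4(3), the costs of all its out-neighbors have been revealed. Each state is an out-neighbor of at most $L$ traps. Hence

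$$|Y\cap\bar K|\le L(4wL^6Q+L)\min(s/w,m)\le4L^7sQ+L^2m\le R,$$

which is (9).

Now condition instead on the arcs and on the sets $\{W\le\tau\}$ and $\{W\le\tau+2w\}$. These determine $Y$. Run the search from $z$, revealing the costs in $\bar S_q$. Each newly revealed state of $Y$ has cost at most $b$ with conditional probability $b/\tau\le b/a$. By (6) and (9), the number of such states in $Y\cap K$ is at most

$$2(b/a)R+L\le L^{13}n/k. \tag{10}$$

The same conditioning shows that (10) also bounds the number of states of cost at most $b$ in any set $D_Q(\tau,w)$ of size less than $R$.

Finally, let $y$ be as in the statement, and write $\theta=\theta_Q$. For $a\le\tau<h_y$, the state $y$ lies in a $\tau$-trap. That trap has an out-neighbor with cost in $(\tau,h_y]$, since it is not an $h_y$-trap.

If $h_y\le\theta+2\eta$, then $y\in Y_Q(\theta,\eta)$, because $s/\eta\ge n$. Otherwise choose $w=2^i\eta$, with $i\ge0$, such that

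$$\tau:=\theta+\eta+w<h_y\le\tau+w.$$

Then $y\in Y_Q(\tau,w)\cup D_Q(\tau,w)$. Moreover $|D_Q(\tau,w)|<R$, since $\tau-w>\theta$. Fewer than $L$ sets arise in this way, and (10) applies to each. ■

**Proof of Theorem 2:** Write $Z=Z(b)$. For $y\in Z$, let $Q(y)$ be the power of two with $Q(y)\le|K_y|<2Q(y)$. Define

$$U:=\{y\in Z:\ Q(y)\text{ is not large, or }h_y>\theta_{Q(y)}\},$$

with $U=\emptyset$ if there are no jumps. By Lemma 5, every state of $Z\setminus U$ is beaten in a typical instance.

To bound $|U|$, consider the classes that contain a jump and have size in $[Q,2Q)$. Let $\mathcal K_Q$ consist of the maximal ones. They are disjoint, and by Lemma 3(3) they cover the states $y\in Z$ with $Q(y)=Q$.

In a typical instance, each member of $\mathcal K_Q$ has at most $L^{14}n/k$ states $y\in U$ with $Q(y)=Q$. For large $Q$ this is Lemma 6. Otherwise $Q\le L^2n/\sqrt k$, and it follows from Lemma 4(1). Each member also contains at least $kQ/(L^4n)$ jumps. This follows from Lemmas 4(2) and 1(2) if $Q\ge m$, and is trivial if $Q<m$.

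If a jump $(u,v)$ lies in a member of $\mathcal K_Q$, then $u\in S_{2Q}(v)$. The event $u\in S_{2Q}(v)$ does not depend on the jumps starting at $u$. So the expected number of such jumps is at most $(k/n^2)\cdot n\cdot2Q$. It follows that

$$E\big[|\mathcal K_Q|;\text{ typical}\big]\le2L^4,\qquad\text{and hence}\qquad E\big[|U|;\text{ typical}\big]\le L^{19}n/k. \tag{11}$$

Let $o_i$ be the $i$th cheapest state, where $i\le\sqrt k/2$. Given the arcs, the set $Z$ and the costs outside $Z$, the costs in $Z$ are exchangeable. Permuting them changes no arc height and no $\tau$-trap with $\tau\ge a$. It therefore leaves $U$ unchanged. By (7), (8) and (11), with $0/0=0$,

$$\Pr(o_i\in U)\le E\big[|U|/|Z|\big]\le(L^3+2L^{19})/\sqrt k.$$

In a typical instance $W_{o_i}\le b$, by (7). Given arcs that satisfy the degree bound, symmetry shows that the expected number of neighbors of $o_i$ with cost at most $b$ is at most $Lnb/(n-1)\le2Lb$. Thus

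$$\Pr(o_i\text{ is not beaten})\le(2L^3+2L+2L^{19})/\sqrt k\le L^{20}/\sqrt k.$$

Theorem 1 now gives 1), and a union bound gives 2) for $r\le\sqrt k/2$. For larger $r$ there is nothing to prove. ■

**Remark 1** Some dependence on $\Delta$ is necessary. Let $G$ be a star with center $c$, and let $k=o(\sqrt n)$. With probability tending to one, $o\ne c$, and the jumps have disjoint ends and avoid $c$ and $o$. Every flow into a leaf is then at most $\lambda_c$. Hence $\lambda_i\le\lambda_c+\max(0,W_c-W_i)$ for all $i$, with equality at $o$. So $\mathcal M=\{o\}$. ■

## 5 A GRAPH THAT ATTAINS THE EXPONENT

Take $\Delta=3$ and $k=n$, and keep the notation of Section 4. Let $G_n$ have $n$ states, forming a cycle with $\lfloor n/L^{22}\rfloor$ pendant leaves attached at distinct states.

**Theorem 3 (Sharpness)** *For $G=G_n$, $k=n$ and all large $n$, the instance is solvable with probability at least $1/(16L^{20}\sqrt n)$.*

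We first describe the classes of this graph.

**Lemma 7** *With probability tending to one,*

1. *no class has size between $L^7$ and $n/L^{12}$, and*
2. *every class $K$ with fewer than $L^7$ states satisfies $\max_K\phi\le F(K)+1$.*

**Proof:** 1) Work in a typical instance. Suppose that $K=S_q$ is a class with $L^7\le q\le n/L^{12}$. Let it induce $p$ components in $G_n$ and contain $J$ jumps.

Given the costs, a state outside $B$ has at least two jumps into $B$ with probability at least $a^2/30$. As in Lemma 4(2), $S_q$ has at least $qa^2/120-L\ge q/L^5$ such states. Their jumps into $B$ lie in $K$. By strong connectivity, every component has the tail of a jump contained in $K$. Hence

$$J\ge p+q/L^5. \tag{12}$$

Reveal the jumps one at a time along the search. Call a jump *close* if its head is within distance $\ell:=L^6$ of an earlier head, distances being measured in $G_n$. There are at most $3q$ heads, and a ball of radius $\ell$ has at most $5\ell$ states. By (6), at most $30q^2\ell/n+L$ jumps are close.

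The heads of the other jumps are more than $\ell$ apart. A component containing $j\ge2$ of them has at least $j\ell/2$ states. Therefore

$$J\le p+2q/\ell+30q^2\ell/n+L\le p+33q/L^6,$$

contrary to (12).

2) Put $q=L^7$. Call a jump $(u,v)$ *bad* if $u\in S_q(v)$ and one of the following holds: some jump starting in $S_q(v)$ has its head within distance $q$ of a leaf, or two such jumps have heads within distance $q$ of each other.

Fix $v$ and $2\le i\le q$. In the search from $v$, the pair $(z_i,v)$ is a jump with probability $1/n$. Given this, every other pair examined is still a jump with conditional probability $1/n$. At most $5qn/L^{22}$ states are within distance $q$ of a leaf. Summing over $v$ and $i$, the expected number of bad jumps is at most

$$q\left(\frac{5q(q+1)}{L^{22}}+\frac{5q^2(q+1)}{n}\right),$$

which tends to zero. Assume that there are none.

Let $|K|<q$. If $K$ contains no jump, then $\phi$ is constant on $K$ by Lemma 3(2). The claim follows because heights are at most one.

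Otherwise, every component of $K$ in $G_n$ has at least one head and at least one tail of jumps contained in $K$. Since no jump is bad, each component has no leaf and exactly one such head. By counting, it also has exactly one such tail. The component is thus a path along the cycle. Number its states $1,\dots,j$ so that the head does not come after the tail.

Consider the base arc $(i,i+1)$. If the tail comes after $i$, this is the only arc from $\{1,\dots,i\}$ to the rest of $K$. Otherwise it is the only arc into $\{i+1,\dots,j\}$ from the rest of $K$. In either case it carries the largest flow across that cut, since $K$ is a class. Lemma 1(3) gives $\phi_1\ge\dots\ge\phi_j$. State $1$ has a base arc leaving $K$, so $\phi_1\le F(K)+1$. ■

**Proof of Theorem 3:** Put $\delta:=L^{20}/\sqrt n$. We first show that, with probability tending to one,

$$W_y\le2\delta\qquad\text{for all }y\in\mathcal M. \tag{13}$$

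Let $f$ be the largest level at which some class $K^*$ has at least $L^7$ states. Apply Lemma 7(2) to the classes at a level just above $f$. This gives

$$\lambda_y\le f+1-W_y\qquad\text{for all }y. \tag{14}$$

Let $T$ be the set of leaves that have cost at most $\delta$, are attached to a state of cost at least $1-\delta$, and are not the tail of a jump. For large $n$ this is a target. Leaves belong to it independently, each with probability at least $\delta^2/3$. By (6), $|T|\ge L^{17}$.

By Lemma 7(1), $|K^*|>n/L^{12}$. So Lemma 4(4) shows that $K^*$ contains a leaf $z\in T$. The only arc leaving $z$ has flow at least $f$, and hence $\lambda_z\ge f+1-2\delta$. Together with (14), this proves (13).

Next let $y$ be the cheapest state of $\mathcal M$. We claim that any decrease of $W_y$ makes $y$ the unique maximizer. This is an order-balance form of the known monotonicity of stationary probabilities under added incoming links [14].

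A cheaper out-neighbor $j$ of $y$ would have $\lambda_j\ge F(\{j\})\ge\lambda_y$, so there is none. Decreasing $W_y$ therefore changes only the heights of arcs entering $y$, and can only lower them. Let $\phi'$ be the new potential, normalized by $\phi'_y=\phi_y$. Suppose that $\phi'-\phi$ has a positive maximum $g$, attained exactly on $A$. Then $y\notin A$. Some new flow out of $A$ is at least $F(A)+g$, while every new flow into $A$ is smaller. This contradicts (3). Hence $\phi'\le\phi$. Thus $\lambda_y$ increases and no other $\lambda_j$ does, which proves the claim.

Finally, fix $y$ and condition on everything except $W_y$. Let $\nu_y$ be the least of the other costs. Let $I_y\subseteq[0,2\delta]$ be the set of values of $W_y$ for which $y$ is the cheapest state of $\mathcal M$, and let $|I_y|$ be its measure. By the claim, $y=o$ and $\mathcal M=\{y\}$ whenever $W_y<\min(\sup I_y,\nu_y)$. This has conditional probability at least $|I_y|\min(1,\nu_y/(2\delta))$.

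Sum over $y$ and use $\nu_y\ge W_o$. We obtain

$$\Pr(\mathcal M=\{o\})\ge E\big[\min(1,W_o/(2\delta));\ (13)\text{ holds}\big].$$

Since $W_o\ge1/(4n)$ with probability at least $3/4$, the right side is at least $1/(16n\delta)$ for large $n$. Now (4) completes the proof. ■

## 6 Conclusions

On every connected graph of polylogarithmic degree with independent uniform costs, polylogarithmically many random one-way moves prevent convergence to the global minimum under all admissible schedules, with probability tending to one. The assumption of weak reversibility therefore cannot be replaced by the assumption that almost all moves are reversible, even if one asks for convergence on only a fixed positive fraction of instances.

The exponent $1/2$ is the best possible in a bound that covers all bounded-degree graphs and all $k\le n$. Our matching example has $k=n$, and a larger exponent may hold when $k$ is much smaller than $n$. We have not determined whether the logarithmic factor can be removed, or what happens for unbounded cost distributions.
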